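# Dimension-Free Complexity of Optimality Conditions for Nonconvex Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function and gradient evaluations are needed to solve the Fritz John system of a semi-infinite program approximately, when neither level is convex and no global lower level solver is available. The indices in this system must be stationary and active, but need not be global maximizers. For min-max problems over closed convex sets, with an $L$-smooth function of oscillation at most $\Delta$ and upper level gradients bounded by $\sqrt{2L\Delta}$, the worst case over all dimensions is $\exp(\Theta(L\Delta/\varepsilon^2))$ evaluations as the accuracy $\varepsilon$ tends to zero. The upper bound is deterministic, and the lower bound covers randomized algorithms. We also give a dimension-free randomized method for generalized semi-infinite programs with Lipschitz data. It needs a feasible starting point and a relaxation that is bounded below, but no constraint qualification. Exponential dependence on the parameters is unavoidable there too.

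## 1. Introduction

A generalized semi-infinite program (GSIP) is the problem

$$\min f(x)\quad\text{s.t.}\quad g(x,y)\le 0\ \text{ for all } y\in Y(x), \tag{1}$$

where $x\in\mathbb R^n$ and $Y(x)=\{y\in\mathbb R^m\mid v_i(x,y)\le0,\ i=1,\dots,l\}$. Its basic optimality condition is due to Jongen, Rückmann, and Stein [1], and to John [2] when the index set is constant. For smooth data and locally bounded $Y$, a local solution admits active indices $y^1,\dots,y^k$ and normalized nonnegative multipliers, complementary to the constraints, such that

$$\lambda_0\nabla f(x)+\sum_{j=1}^k\lambda_j\nabla_x\mathcal L_j(x,y^j)=0,\qquad \nabla_y\mathcal L_j(x,y^j)=0, \tag{2}$$

where $\mathcal L_j=\alpha_jg-\langle\beta^j,v\rangle$. Chen and Chen [3] treat Lipschitz data by passing to a min-max problem and estimating the convexified subdifferential of the lower level value function. The several indices come from that convex hull.

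System (2) is finite and local. These derivations of it, however, maximize the lower level globally, which in general costs exponentially many evaluations in $m$ [4]. We ask whether the system can be solved without this cost.

The model case is

$$\min_{x\in X}\ \sup_{y\in Y}\ g(x,y), \tag{3}$$

that is, minimizing $t$ subject to $g(x,y)\le t$ for all $y\in Y$. Let $X,Y$ be closed and convex, let $\nabla g$ be $L$-Lipschitz, and let $0\le g\le\Delta$. Suppose also that $\|\nabla_xg\|^2\le 2L\Delta$, which is automatic when $X=\mathbb R^n$. For unconstrained minimization without a lower level, the dimension-free complexity of $\varepsilon$-stationarity is $\Theta(L\Delta/\varepsilon^2)$ [5]. Theorems 5 and 8 show that for (3) it is

$$\exp\big(\Theta(L\Delta/\varepsilon^2)\big).$$

Thus the complexity stays finite in the presence of an arbitrary nonconcave lower level, and the classical bound moves into the exponent.

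Theorem 9 gives a dimension-free bound for (1) with Lipschitz data, starting from a feasible point and a relaxation that is bounded below. Corollary 10 shows that no polynomial bound is possible there. We do not claim that the exponent in Theorem 9 is optimal. None of the methods certifies global lower level optimality, and the lower bounds use dimensions exponential in the other parameters.

Earlier guarantees use a maximization oracle [6], concavity of the lower level [7, 8], or Łojasiewicz-type conditions on it [9]. Mangoubi and Vishnoi [10] avoid such assumptions by introducing a different, greedy equilibrium notion. The closest negative results concern a single index, $k=1$. That problem is PPAD-hard [11, 12], and it requires a number of queries exponential in $1/\varepsilon$ or in the dimension [13]. These results do not apply to (2), where any number of indices is allowed. We know of no earlier dimension-free upper bound for (2) in the present generality.

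Our smooth method combines index exchange [14] with the null step estimate of bundle methods [15]. Its counting argument resembles the simulation of oracle computations by local search in [16]. The lower bound uses the randomly rotated chains of [5], with a new chain that is exponentially longer than the range of the function. The nonsmooth method builds on [17–19] and on the symmetric description of GSIP in [20].

## 2. Preliminaries

Norms are Euclidean, $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $N_X$ is the normal cone of a convex set $X$. A *query* returns the values of the data at one point, together with their gradients where these exist. We count queries only.

For (3) we assume the following.

**(A)** The sets $X,Y$ are known, nonempty, closed, and convex. The function $g$ is continuously differentiable near $X\times Y$. On $X\times Y$ its gradient is $L$-Lipschitz, $0\le g\le\Delta$, and $\|\nabla_xg\|\le G$.

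**Definition 1** (certificate). An *$\varepsilon$-certificate* for (3) consists of $x\in X$, indices $y^1,\dots,y^k\in Y$, and convex weights $\lambda_1,\dots,\lambda_k$ such that, for all $i,j$,

$$|g(x,y^i)-g(x,y^j)|\le\varepsilon^2/L, \tag{4}$$

$$\operatorname{dist}\big(\nabla_yg(x,y^j),N_Y(y^j)\big)\le\varepsilon, \tag{5}$$

$$\operatorname{dist}\Big(-\sum_j\lambda_j\nabla_xg(x,y^j),N_X(x)\Big)\le\varepsilon. \tag{6}$$

Condition (4) says that the indices are simultaneously active. For $\varepsilon=0$ this is the classical multiplier system of (3).

For (1), put $\sigma_0=g$, $\sigma_i=-v_i$, and $\sigma=\min_{0\le i\le l}\sigma_i$. An index $y$ is *violated at $x$* if $y\in Y(x)$ and $g(x,y)>0$. We have $\sigma(x,y)\ge0$ for violated indices and $\sigma(x,y)\le0$ for all others. The Goldstein subdifferential $\partial_\delta\varphi(z)$ is the convex hull of the Clarke subgradients of $\varphi$ at points within distance $\delta$ of $z$ [21].

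**Definition 2** (approximate Fritz John system). Let the data of (1) be $G$-Lipschitz. A *$(\delta,\varepsilon)$-Fritz John system at $x$* consists of indices $y^1,\dots,y^k$ with $k\ge0$, convex weights $(\lambda_j)_{j=0}^k$ and $(\mu^j_i)_{i=0}^l$, and vectors

$$u^0\in\partial_\delta f(x),\qquad (u^j,w^j)\in\sum_{i=0}^l\mu_i^j\,\partial_\delta\sigma_i(x,y^j),$$

such that $\|\sum_{j=0}^k\lambda_ju^j\|\le\varepsilon$ and, for $j\ge1$,

$$\|w^j\|\le\varepsilon,\qquad \sigma(x,y^j)\ge-G\delta,\qquad \sigma_i(x,y^j)\le2G\delta\ \text{ if }\mu_i^j>0 .$$

For smooth data and $\delta=\varepsilon=0$ this is (2). The next two propositions are standard.

**Proposition 3** (sampled mean value inequality; cf. [17, 18]). *Let $\varphi$ be $G$-Lipschitz, $\|b-a\|\le\delta$, and $0<\eta\le G\delta$. Let $z$ be the sum of a uniform point of $[a,b]$ and an independent uniform point $\zeta$ of $\mathbb B_{\eta/(4G)}$. With probability at least $\eta/(6G\delta)$,*

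$$\langle\nabla\varphi(z),b-a\rangle\ge\varphi(b)-\varphi(a)-\eta. \tag{7}$$

*Proof.* By the theorems of Rademacher and Fubini, the left side has mean $\mathbb E[\varphi(b+\zeta)-\varphi(a+\zeta)]$. This exceeds the right side by at least $\eta/2$. The left side never exceeds the right side by more than $3G\delta$. □

**Proposition 4.** *Let all vectors $u,u',w_i$ below have norm at most $G$.*

(i) *If $\langle u',u\rangle\le\|u\|^2/2$, then $[u,u']$ contains a point of squared norm at most $\|u\|^2-\|u\|^4/(16G^2)$.*

(ii) (See [22].) *Let $e_1=0$, and let $e_{i+1}$ be the projection of $e_i-rw_i/(G\sqrt N)$ onto $\mathbb B_r$. If $\bar w$ is the average of $w_1,\dots,w_N$, then*

$$\frac1N\sum_{i=1}^N\langle w_i,e_i\rangle\le-r\|\bar w\|+\frac{rG}{\sqrt N}.$$

*Proof.* For (i), expand $\|u+\theta(u'-u)\|^2$ with $\theta=\|u\|^2/(8G^2)$. For (ii), put $\alpha=r/(G\sqrt N)$. Sum the inequalities $\|e_{i+1}-e\|^2\le\|e_i-e\|^2-2\alpha\langle w_i,e_i-e\rangle+\alpha^2G^2$ and optimize over $e\in\mathbb B_r$. □

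## 3. Main Results

We begin with the upper bound for (3). Throughout, $K=L\Delta/\varepsilon^2$.

**Theorem 5** (dimension-free upper bound). *Under* (A), *a deterministic algorithm finds an $\varepsilon$-certificate with at most $\lceil4G^2/\varepsilon^2\rceil$ indices using*

$$O\big((1+G/\varepsilon)^4\,2^{3200K}\big)$$

*queries. The implied constant is absolute.*

*Proof.* Put $\rho=\varepsilon/(10L)$ and $\gamma=L\rho^2/16$, so that $\Delta/\gamma=1600K$. For a finite nonempty $S\subset Y$, define $\phi_S=\max_{y\in S}g(\cdot,y)$ and

$$M_S(x;z)=\max_{y\in S}\{g(x,y)+\langle\nabla_xg(x,y),z-x\rangle\},$$

$$m_S(x)=\min_{z\in X}\{M_S(x;z)+L\|z-x\|^2\}.$$

Let $z_S(x)$ be the minimizer. Since

$$|M_S(x;z)-\phi_S(z)|\le\tfrac L2\|z-x\|^2, \tag{8}$$

we have $0\le m_S\le\Delta$. Call $\lfloor m_S(x)/\gamma\rfloor$ the *rank* of $x$ for $S$. If $S\subset S'$, $z=z_S(x)$, and $z'=z_{S'}(x)$, then strong convexity gives

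$$m_{S'}(x)-m_S(x)\ge L\|z'-z\|^2+\big[M_{S'}(x;z')-M_S(x;z')\big], \tag{9}$$

and the bracket is nonnegative.

*Persistence of descent.* Suppose that $\|z-x\|\ge\rho$ and that $x$ has the same rank for $S$ and $S'$. By (9), $\|z'-z\|\le\rho/4$, so $\|z'-x\|\ge3\rho/4$. Applying (8) twice,

$$m_{S'}(z)\le\phi_{S'}(z')+\tfrac{3L}2\|z'-z\|^2\le m_{S'}(x)-\tfrac L2\|z'-x\|^2+\tfrac32\gamma\le m_{S'}(x)-3\gamma. \tag{10}$$

So $z$ keeps a smaller rank than $x$, whatever indices are added, as long as the rank of $x$ is unchanged.

*The algorithm.* We maintain $S$ and a list $x_0,\dots,x_r$ in $X$. Each starts with one arbitrary element. In each iteration let $x=x_r$ and $z=z_S(x)$.

1. If $\|z-x\|\ge\rho$, append $z$ to the list and begin the next iteration.
2. Otherwise use the optimality condition of $z$ to choose indices $y^j\in S$ attaining $M_S(x;z)$, and convex weights, with
$$-\sum_j\lambda_j\nabla_xg(x,y^j)-2L(z-x)\in N_X(z). \tag{11}$$
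Let $y_+^j$ be the projection of $y^j+\nabla_yg(z,y^j)/L$ onto $Y$.
3. If $g(z,y^j_+)\le g(z,y^j)+2L\rho^2$ for all $j$, stop with $z$, the $y_+^j$, and the $\lambda_j$.
4. Otherwise add to $S$ one $y_+^j$ that violates this inequality. If the rank of some point of the list changes, delete all points after the first such point.

*Number of iterations.* By (10), the current ranks $q_0,\dots,q_r$ of the list are always strictly decreasing. Hence $V=\sum_i2^{q_i}<2^{1600K+1}$. Appending a point increases $V$. A change of rank increases $V$ as well, because raising $q_i$ gains at least $2^{q_i}$ while the deleted terms sum to less than $2^{q_i}$.

In step 4, let $S'$ be the enlarged set. By (8), $M_{S'}(x;z)-M_S(x;z)\ge L\rho^2$. This difference is $2G$-Lipschitz in $z$. Therefore either the bracket in (9) is at least $L\rho^2/2$, or $\|z'-z\|\ge L\rho^2/(4G)$. In both cases $m_S(x)$ rises by at least $\gamma\min\{1,(L\rho/G)^2\}$.

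It follows that $V$ increases at least once in every $2+(G/L\rho)^2$ iterations. The number of iterations is thus $N=O((1+G/\varepsilon)^2\,2^{1600K})$, and each uses $O(N)$ new queries.

*The output.* A projected gradient step gains at least $\frac L2\|y^j_+-y^j\|^2$, so $\|y_+^j-y^j\|\le2\rho$ at termination. Since $\nabla_yg(z,y^j)-L(y_+^j-y^j)\in N_Y(y^j_+)$, the residual in (5) is at most $4L\rho$. By (8) and step 3, the values $g(z,y^j_+)$ differ by at most $3L\rho^2$. By (11), the residual in (6) is at most $5L\rho=\varepsilon/2$.

Finally we use Maurey's sampling argument. The average of $k$ independent samples from the vectors $\nabla_xg(z,y_+^j)$, drawn with probabilities $\lambda_j$, has mean squared error at most $G^2/k$. Some choice of $k=\lceil4G^2/\varepsilon^2\rceil$ of them therefore has error at most $\varepsilon/2$. Finding it requires no queries. □

We now construct the hard function. It forces a method to traverse a binary tree in depth-first order. The variable $x_u$ records that node $u$ has been entered, and $y_u$ records that its subtree has been exhausted. Entering lowers the function and exhausting raises it again. The range of the function is then proportional to the depth of the tree, whereas the traversal is exponentially long.

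Let $s(t)$ equal $0$, $2t^2$, $1-2(1-t)^2$, and $1$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$, and $[1,\infty)$, respectively. Then $0\le s'\le2$, $\min\{s,1-s\}=(s')^2/8$, and $s(5t)\le25s(t)$. Put

$$J_{a,b}(t)=\int_{-\infty}^t\big(1-\operatorname{dist}(r,[a,b])\big)_+\,dr,\qquad \ell=10^5,\qquad\kappa=\frac1{100\ell},$$

$$A(t)=s(t/\ell-1),\qquad H(t)=s\big((t-1)/3\big),\qquad Z(t)=(-t-2)_+^2,$$

$$P=J_{-2,2},\qquad Q=J_{3,3\ell},\qquad W=\tfrac1{60}J_{-3,2}.$$

Thus $0\le P\le5$, $0\le Q\le3\ell$, and $0\le W\le\frac1{10}$. Moreover $P'+Q'=1$ on $[-2,3\ell]$, and $W=\frac1{10}$ on $[3,\infty)$.

Take the complete binary tree of depth $D\ge1$. Each of its $T=2^{D+1}-2$ nonroot nodes $u$ labels one coordinate of $x\in\mathbb R^d$ and one of $y\in\mathbb R^d$, where $d\ge T$. We write $\pi u$ for the parent of $u$, and $u0,u1$ for its left and right children. We write $u^-$ or $u^+$ for its left or right sibling. The set $\mathcal T_u$ consists of $u$ and its descendants, and $\omega$ is the right child of the root. Define

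$$a_u=A(x_{\pi u}),\qquad e_u=s(y_u-2),\qquad F_u=s(x_{u^+}-1)+e_{\pi u}+A(x_u)e_{u1},$$

$$t_u=50H(y_u)+F_uW(y_u)-e_{u^-}P(x_u)-(1-e_u)Q(x_u).$$

Missing nodes are treated as follows:

- If $\pi u$ is the root, then $a_u=1$ and $e_{\pi u}=0$.
- If $u$ is a leaf, then $e_{u1}=1$.
- If $u$ is a left child, then $e_{u^-}=1$.
- If $u$ is a right child, the first term of $F_u$ is omitted.

Let $\mathcal C$ be the cone of nonnegative vectors $\xi\in\mathbb R^T$ that are nonincreasing from parent to child. Set

$$\Pi(x)=16\min_{\xi\in\mathcal C}\sum_u\big(|x_u-\xi_u|-1\big)_+^2,$$

$$h(x,y)=\sum_ua_ut_u-\sum_uZ(y_u)+\Pi(x)+\frac\kappa2\|x\|^2,\qquad R=3000\,\ell\sqrt D. \tag{12}$$

The function $\Pi$ is $16$ times a squared distance to a closed convex set. In the first sum, each variable occurs in boundedly many products, whose factors are bounded and have bounded Lipschitz derivatives. Hence $\nabla h$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. Also $|h(0)|\le5$ and $\|\nabla h(0)\|=1$. Consequently there is an absolute $C_0\ge1$ with

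$$|h|\le C_0D,\qquad\|\nabla h\|\le\Gamma:=\sqrt{C_0D}\qquad\text{on }\mathbb B_{2R}\times\mathbb B_{2R}. \tag{13}$$

Certificates for $h$ always refer to $X=Y=\mathbb B_R$ and $L=L_0$.

**Proposition 6** (no early certificate). *There is an absolute $\varepsilon_0>0$ such that every $\varepsilon_0$-certificate for $h$ has an index with $y^j_\omega\ge1$.*

*Proof.* Suppose that $y^j_\omega<1$ for all $j$. We take $\varepsilon_0$ sufficiently small in terms of $\ell$ alone, and implied constants depend only on $\ell$. A superscript $j$ denotes evaluation at $(x,y^j)$.

*Step 1: lower level stationarity.* Fix an index $y=y^j$. Among the contributions to $\partial h/\partial y_u$, only $-a_us'(y_u-2)P(x_{u^+})$ can be negative. It is at least $-10a_u$ and vanishes outside $2<y_u<3$, where $25H'\ge100/9$. Therefore

$$\frac{\partial h}{\partial y_u}\ge a_u\big(25H'(y_u)+F_uW'(y_u)\big)+2(-y_u-2)_+. \tag{14}$$

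By (5), $\nabla_yh$ is within $\varepsilon_0$ of $\mu y$, where $\mu\ge0$ and $\mu=0$ unless $\|y\|=R$. The product $y_u\,\partial h/\partial y_u$ can be positive only if $0<y_u<4$ and either $a_u>0$ or $x_u>\ell$. There are at most $2+3R^2/\ell^2$ such coordinates. Let $y'$ be $y$ with these coordinates set to zero. Taking the inner product with $y'$ gives $\mu\|y'\|\le\varepsilon_0$. If $\|y\|=R$, then $\|y'\|\ge R/2$. Hence in all cases $\|\nabla_yh\|\le3\varepsilon_0$.

Call $u$ *visible* if $\pi u$ is the root or $x_{\pi u}>\ell+1$. Then $a_u\ge2/\ell^2$. For visible $u$, (14) excludes $y_u^j\in[2,3]$, so $e_u^j\in\{0,1\}$. If also $F^j_u\ge2/\ell^2$, it excludes $y_u^j\le2$. Thus

$$u\text{ visible and }F_u^j\ge2/\ell^2\quad\Longrightarrow\quad e_u^j=1. \tag{15}$$

Finally, (14) and $\min\{s,1-s\}=(s')^2/8$ give

$$\sum_{u\text{ visible}}|H(y^j_u)-e^j_u|+\sum_uZ(y_u^j)=O(\varepsilon_0^2). \tag{16}$$

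*Step 2: upper level stationarity.* Let $p=\nabla\Pi(x)$. Condition (6) reads

$$p+\nu x=\Phi+r,\qquad\|r\|\le\varepsilon_0, \tag{17}$$

where $\nu\ge\kappa$, with equality if $\|x\|<R$. Here $\Phi_u$ is the $\lambda$-average over the indices of

$$a_u\big[e_{u^-}P'(x_u)+(1-e_u)Q'(x_u)-s'(x_u-1)W(y_{u^-})\big]-A'(x_u)\big[t_{u0}+t_{u1}+a_ue_{u1}W(y_u)\big]. \tag{18}$$

The term with $W(y_{u^-})$ is absent for a left child, and $t_{u0},t_{u1}$ are absent for a leaf. Both $p$ and $\Phi$ vanish in unlabeled coordinates. Since $-5-3\ell\le t_u\le51$ and $0\le A'\le2/\ell$, we have $|\Phi_u|\le14$.

Let $\xi$ attain the minimum in $\Pi(x)$. Then

$$p_u=32\operatorname{sgn}(x_u-\xi_u)\big(|x_u-\xi_u|-1\big)_+,\qquad\langle p,\xi'-\xi\rangle\le0\quad(\xi'\in\mathcal C). \tag{19}$$

Suppose that $x_u$ is the largest labeled coordinate and is positive. Then $p_u\ge0$, since otherwise truncating $\xi$ at $x_u+1$ would improve it. By (17), $\nu x_w\le15$ for every node $w$. Using (17) again, and $p_w\le0$ when $x_w<0$, we get $|p_w|\le30$ for all $w$. Therefore

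$$|x_u-\xi_u|\le2\ \text{ for all }u,\qquad x_w\le x_u+4\ \text{ for }w\in\mathcal T_u. \tag{20}$$

Scaling $\xi$ down on $\mathcal T_u$ preserves membership in $\mathcal C$, and $p_w(x_w-\xi_w)\ge0$. So (19) also gives

$$\sum_{w\in\mathcal T_u}p_wx_w\ge0. \tag{21}$$

*Step 3: the entered nodes form a path.* Call $u$ *open* if $x_u>7$. We claim that an open node is visible and has $e_u^j=0$ for some $j$.

Suppose this fails for an open $u$. Then every $w\in\mathcal T_u$ satisfies

$$e^j_w=1\text{ for all }j,\qquad\text{or}\qquad x_{\pi w}\le\ell+5. \tag{22}$$

Indeed, if all nodes from $u$ to $w$ are visible, the first alternative propagates from $u$ by (15). Otherwise the second follows from (20).

The set $B=\{w\in\mathcal T_u\mid\xi_w>5\}$ contains $u$, and $x_w>3$ on $B$. On $(-\infty,\ell+5]$ we have $A\le50/\ell^2$ and $A'\le20/\ell^2$. Applying (22) to $w\in B$ and to its children, we obtain from (18)

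$$\Phi_w\le\frac{50}{\ell^2}+\frac{140}{\ell}\,\mathbf 1_{\{x_w>\ell\}}\le\frac{\kappa x_w}2.$$

Thus $p_w<0$ on $B$, by (17). But $\xi$ can be lowered by a small constant on $B$, so (19) gives $\sum_Bp_w\ge0$. This proves the claim.

The parent of an open node is therefore open or is the root. If a right child is open, then (15) gives $e^j=1$ at its left sibling for all $j$, so that sibling is not open. Hence the open nodes form a path starting below the root. Let $b$ be its last node, or the root if no node is open.

Now $\Phi$ is supported on the at most $2D$ children of the root and of open nodes. Multiply (17) by $x$ and use (21). This gives $\kappa\|x\|\le14\sqrt{2D}+\varepsilon_0$. So $\|x\|<R$ and $\nu=\kappa$.

We need one more consequence:

$$u\text{ an open left child and }x_{u^+}>1\quad\Longrightarrow\quad e_u^j=1\text{ for some }j. \tag{23}$$

Otherwise (15) gives $x_{u^+}<2$, and (18) gives $\Phi_{u^+}\le0$. Also $\Phi=0$ below $u^+$. Multiplying (17) by the restriction of $x$ to $\mathcal T_{u^+}$ and using (21), we find that this restriction has norm at most $\varepsilon_0/\kappa<1$. This is a contradiction.

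*Step 4: every index has $e_u=0$ at every open node.* Suppose not. By (15), the open nodes with $e^j_u=1$ form a final segment of the path for each $j$. Choose an index for which this segment is longest and label it $1$. Then $e_b^1=1$. By Step 3 there is an index, labeled $0$, with $e_b^0=0$.

Let $\mathcal V$ consist of the open nodes and their siblings. All of them are visible, and (15) gives the following:

- Index $0$ has $e=0$ at every open node.
- Every index has $e=1$ at the left sibling of an open node.
- Index $0$ has $e=0$ at the right sibling of an open node. Otherwise it would have $e=1$ at their open parent; if the parent is the root, we use $y^0_\omega<1$ instead.

Thus $e_u^0\le e_u^1$ on $\mathcal V$. We next show that

$$F_u^1W(y_u^1)-F_u^0W(y_u^0)\ge-\mathbf 1_{\{u=b\}}A(x_b)\qquad(u\in\mathcal V). \tag{24}$$

If $e^1_u=1$, then $W(y_u^1)$ is maximal, and $F_u^1\ge F^0_u$ apart from the term $A(x_b)e_{b1}$ when $u=b$. If $e_u^1=0$, then $u$ is open or is a right sibling of an open node. In that case the first term of $F_u$ vanishes or is absent, by (23) and the choice of index $1$. The other terms of $F_u^0$ vanish by the list above, again apart from $A(x_b)e^0_{b1}$. This proves (24).

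Outside $\mathcal V$, only the children of $b$ can have $a_u>0$. They are not open, so their $t_u$ lie in $[-9.5,50.5]$. In comparing the two indices, charge the change of $e_uP(x_{u^+})$ to $u$. By (16) and (24),

$$h(x,y^1)-h(x,y^0)\ge45\sum_{u\in\mathcal V}a_u(e_u^1-e_u^0)+a_bQ(x_b)-121A(x_b)-O(\varepsilon_0^2).$$

We have $a_b\ge A(x_b)/25$. This is clear if $\pi b$ is the root; otherwise visibility and (20) give $x_b-\ell\le5(x_{\pi b}-\ell)$. If $A(x_b)>0$, then also $Q(x_b)\ge\ell-3$. So $a_bQ(x_b)\ge121A(x_b)$, and the difference is at least $90/\ell^2-O(\varepsilon_0^2)$. This contradicts (4).

*Step 5: the path cannot end.* Suppose that some open node has $\xi_u<2\ell+2$, and take the first one. Then $a_u=1$ by (20). Also $\xi_u$ can be raised within $\mathcal C$, so $p_u\le0$. Since $7<x_u<2\ell+4$, Step 4 and (18) give $\Phi_u>1/2>\kappa x_u+\varepsilon_0$, contrary to (17).

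Hence either $b$ is the root, or $\xi_b\ge2\ell+2$ and $A(x_b)=1$. By (15) and Step 4, $b$ is not a leaf and $e^j_{b1}=0$ for all $j$. When $b$ is the root, the latter holds by our assumption on $y_\omega^j$.

Both children $u$ of $b$ satisfy $a_u=1$, $-2\le x_u\le7$, and $\xi_u\le9$. Each $\xi_u$ can therefore be raised, so $p_u\le0$. With $q=\sum_j\lambda_je_{b0}^j$, formula (18) gives

$$\Phi_{b0}\ge1-q,\qquad\Phi_{b1}\ge q-\tfrac15.$$

One of these is at least $2/5>7\kappa+\varepsilon_0$. This contradicts (17). □

**Proposition 7** (hiding the tree). *Let $U,V$ be independent uniformly random orthogonal $d\times d$ matrices. For a suitable $d=2^{O(D)}$, every randomized algorithm making at most $2^D$ queries in $\mathbb B_{2R}\times\mathbb B_{2R}$ outputs an $(\varepsilon_0/2)$-certificate for $h(Ux,Vy)$ with probability less than $1/2$.*

*Proof.* Traverse the tree depth first, from left to right. List $x_u$ on entering $u$ and $y_u$ on leaving it. This orders the labeled coordinates as $z_1,\dots,z_{2T}$, with $z_{2T}=y_\omega$. Let $h_i$ be obtained from $h$ by setting $z_{i+1},\dots,z_{2T}$ to zero everywhere except in $\kappa\|x\|^2/2$. We claim that

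$$|z_i|,\dots,|z_{2T}|<1\quad\Longrightarrow\quad h=h_i\text{ near the point}. \tag{25}$$

Expand $\sum a_ut_u$ into products. Apart from $-P(z_1)$, each product vanishes unless its last coordinate, or the coordinate immediately preceding that one, is at least $1$. The term $Z(y_u)$ vanishes for $|y_u|<1$. Finally, the nodes whose $x$-coordinates follow $z_i$ form a set closed under taking descendants, so in $\Pi$ we may choose $\xi=0$ on them at no cost. This proves (25).

Simulate the algorithm, answering its $i$th query with $h_i(Ux,Vy)$. That query depends only on the random seed and on the rows of $U,V$ belonging to $z_1,\dots,z_{i-1}$. Given these, each later row is uniform on the unit sphere of a subspace of dimension at least $d-T$. By Markov's inequality, the corresponding coordinate of the query has absolute value at least $1$ with probability at most $\theta=4R^2/(d-T)$. By (25), the simulation agrees with the true run except with probability at most $2^{D+1}T\theta$.

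Since $2^D<2T$, the same estimate applies to $z_{2T}$ at the indices output by the simulation. The total weight of indices with $(Vy^j)_\omega\ge1$ has mean at most $\theta$, so it exceeds $\sqrt\theta$ with probability at most $\sqrt\theta$. Deleting indices of total weight at most $\sqrt\theta$ and renormalizing changes the sum in (6) by at most $2\Gamma\sqrt\theta$.

Choose $d=2^{O(D)}$ so that $2\Gamma\sqrt\theta\le\varepsilon_0/2$ and $2^{D+1}T\theta+\sqrt\theta<1/2$. Outside the two exceptional events, a successful output would yield an $\varepsilon_0$-certificate contradicting Proposition 6. □

**Theorem 8** (matching lower bound). *There are absolute constants $c,K_0>0$ with the following property. Let $K=L\Delta/\varepsilon^2\ge K_0$ and $G\ge\sqrt{L\Delta}$. For every randomized algorithm making at most $2^{cK}$ queries in $X\times Y$, there is a problem satisfying* (A) *on which it finds an $\varepsilon$-certificate with probability less than $1/2$. The sets $X,Y$ can be taken to be balls of dimension $2^{O(K)}$, and the algorithm may output any number of indices.*

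*Proof.* Put $\rho=2L_0\varepsilon/(L\varepsilon_0)$, $X=Y=\mathbb B_{\rho R}$, and

$$g(x,y)=\frac{L\rho^2}{L_0}\big[h(Ux/\rho,Vy/\rho)+C_0D\big].$$

Its gradient is $L$-Lipschitz, and its $\varepsilon$-certificates correspond exactly to the $(\varepsilon_0/2)$-certificates of $h(Ux,Vy)$. By (13),

$$0\le g\le\frac{8C_0L_0D\varepsilon^2}{L\varepsilon_0^2},\qquad\|\nabla g\|^2\le\frac{4C_0D\varepsilon^2}{\varepsilon_0^2}.$$

So (A) holds for $D=\lfloor\varepsilon_0^2K/(8C_0L_0)\rfloor$. Apply Proposition 7 and fix $U,V$ by averaging. □

We return to the general problem (1). A *test* is any procedure that, given $x$, either accepts $x$ or returns an index violated at $x$. It may accept infeasible points. For example, it may check a fixed finite set of indices or run a local search. The accepted points form a relaxation of the feasible set.

**Theorem 9** (GSIP with Lipschitz data). *Let $f,g,v_1,\dots,v_l$ be globally $G$-Lipschitz, and let a feasible point $x_0$ of (1) be given. Suppose that $f\ge f(x_0)-\Delta$ at all points accepted by a given test. For $\delta>0$ and $0<\varepsilon\le G$, a randomized algorithm finds, with probability one, an accepted point $x$ with $f(x)\le f(x_0)$ and a $(\delta,\varepsilon)$-Fritz John system at $x$. The expected number of queries and tests is at most*

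$$(2G/\varepsilon)^{C(1+G\Delta/(\delta\varepsilon^2))},$$

*where $C$ is absolute. In particular the bound does not depend on $n$, $m$, or $l$.*

*Proof.* Put $\tau=\varepsilon\delta/(4G)$, $\eta=\varepsilon\tau/4$, and $N=\lceil64G^4/\varepsilon^4\rceil$. By Proposition 3, repeated sampling finds a gradient satisfying (7) in $O(G^2/\varepsilon^2)$ expected queries.

Call a vector *admissible at $x$* if it lies in $\partial_\delta f(x)$, or if it is a vector $u^j$ whose associated $y^j,\mu^j,w^j$ satisfy the individual conditions of Definition 2. Admissible vectors have norm at most $G$. We must find a convex combination of them of norm at most $\varepsilon$.

*Using a violated index.* Let $d$ be a unit vector, and let $y$ be violated at $x+\tau d$. We show how to find either an index violated at $x$, or an admissible $u'$ with

$$\langle u',d\rangle\ge-\varepsilon/2. \tag{26}$$

Generate $e_1,\dots,e_N$ as in Proposition 4(ii), with $r=\delta/2$ and with $w_i$ chosen as follows. If $y-e_i$ is violated at $x$, stop. Otherwise $\sigma(x,y-e_i)\le0\le\sigma(x+\tau d,y)$. Sampling between these two points gives a gradient $(u_i,w_i)$ of $\sigma$, taken within distance $\delta$ of $(x,y)$, with

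$$\tau\langle u_i,d\rangle+\langle w_i,e_i\rangle\ge-\eta.$$

If we never stop, let $(u',w')$ be the average of these gradients. Since $rG/\sqrt N\le\eta$, Proposition 4(ii) yields

$$\tau\langle u',d\rangle-\tfrac\delta2\|w'\|\ge-2\eta.$$

This gives (26), and also $\|w'\|\le2(\tau G+2\eta)/\delta\le\varepsilon$.

As $e_1=0$, we have $-G\tau\le\sigma(x,y)\le0$. Almost surely $\sigma$ and all $\sigma_i$ are differentiable at every sampled point. There $\nabla\sigma=\nabla\sigma_i$ for any $i$ attaining the minimum, and such an $i$ satisfies $\sigma_i(x,y)\le2G\delta$. Grouping the samples by $i$ shows that $u'$ is admissible.

*The algorithm.* The recursive procedure $\mathrm{Search}(x)$ either ends the whole computation with a solution or returns an index violated at $x$.

It first applies the test and returns the violated index if one is found. Otherwise it sets $u$ equal to the gradient of $f$ at a uniform point within distance $\delta$ of $x$, and repeats the following round.

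1. If $\|u\|\le\varepsilon$, end the computation with $x$ and the combination defining $u$. Otherwise put $d=-u/\|u\|$.
2. If $f(x+\tau d)>f(x)-\eta$, use (7) to obtain $u'\in\partial_\delta f(x)$ satisfying (26).
3. If $f(x+\tau d)\le f(x)-\eta$, call $\mathrm{Search}(x+\tau d)$. If that call returns an index, apply the construction above. If the construction finds an index violated at $x$, return it. Otherwise it supplies an admissible $u'$ satisfying (26).
4. Replace $u$ by the point of least norm in $[u,u']$.

By Proposition 4(i), each completed round increases $\|u\|^{-2}$ by at least $1/(16G^2)$. Each call therefore makes at most $\lceil16G^2/\varepsilon^2\rceil$ recursive calls. Apart from these, it uses an expected number of queries polynomial in $G/\varepsilon$.

A call at depth $i$ has $f(x)\le f(x_0)-i\eta$. Calls at depth greater than $\Delta/\eta=16G\Delta/(\delta\varepsilon^2)$ thus fail the test at once. This proves the bound. Since $x_0$ is feasible, $\mathrm{Search}(x_0)$ cannot return a violated index, so it ends with a solution. □

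**Corollary 10** (exponential cost for GSIP). *There is an absolute $c>0$ such that, for all sufficiently large $M$, no randomized algorithm using at most $2^{cM}$ queries and tests solves the task of Theorem 9 with probability at least $1/2$ on all instances with $G,\Delta,1/\delta,1/\varepsilon\le M$. This holds even for a linear objective and a constant ball as the index set.*

*Proof.* Let $\tilde h(x,y)=h(Ux,Vy)$ be as in Proposition 7, and let $\operatorname{pr}$ be the projection onto $\mathbb B_{2R}$. With upper level variables $(x,t)$, take

$$f=t,\qquad g=\tilde h(\operatorname{pr}x,\operatorname{pr}y)+2\Gamma(\|x\|-R)_+-t,\qquad v=\|y\|-R.$$

The point $(0,C_0D)$ is feasible. Let the test check the index $y=0$. By (13) we may take $\Delta=2C_0D$ and $G=4\Gamma$. Put $\delta=\varepsilon=\theta/\Gamma^2$ for a small absolute $\theta>0$. Then $G,\Delta,1/\delta,1/\varepsilon$ are all $O(D)$, and each query or test needs one query to $\tilde h$.

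Consider a $(\delta,\varepsilon)$-Fritz John system and write $\alpha_j=\mu_0^j$. We have $\|y^j\|\le R+G\delta$. If $\alpha_j<1$, then $\|y^j\|\ge R-2G\delta$, so $\partial_\delta v(y^j)$ lies within $\delta$ of $y^j/\|y^j\|$. The bound on $w^j$ gives $(1-\alpha_j)(1-\delta)\le\alpha_j\Gamma+\varepsilon$, whence $\alpha_j\ge1/(4\Gamma)$.

Put $a=\sum_{j\ge1}\lambda_j\alpha_j$. The $t$-component gives $|\lambda_0-a|\le\varepsilon$, and so $a\ge1/(10\Gamma)$. The $x$-component now forces $\|x\|\le R+\delta$, since otherwise the penalty term would dominate the contribution of $\tilde h$. The projections are therefore inactive at all relevant points. The penalty contributes nothing unless $\|x\|\ge R-\delta$, and in that case it contributes a nonnegative multiple of $x$, up to an error $O(\Gamma\delta)$.

Move each of $x,y^j$ that lies within $2G\delta$ of the sphere of radius $R$ radially onto it, and use the weights $\lambda_j\alpha_j/a$. The residuals (5) and (6) for $\tilde h$ are $O(\Gamma\delta)$. Since every $\alpha_j$ is positive, the values in (4) differ by $O(\Gamma^2\delta)$. For small $\theta$ we obtain an $(\varepsilon_0/2)$-certificate. Proposition 7, with $D$ a small multiple of $M$, completes the proof. □
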